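# Sharp Convergence Rates for the $L^q$ Approximation of the Exact Penalty in State-Constrained Elliptic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the exact $L^\infty$ penalty of a pointwise state constraint is approximated by $L^q$ penalties as $q\to\infty$. We consider semilinear elliptic problems in dimension $n\le3$, with bounded controls and a convex constraint function inactive on the boundary, that are strongly stable on the right with a constant $m$ smaller than the penalty parameter $r$. For every such problem, the smoothing of Bonnans and Casas has an error of exact order $1/q$ in the optimal value. Without their smoothing constant the error $E_q$ is $O((m/r)^{2q/n})$, and this order is attained. For $n=3$ it improves to $O((m/r)^q)$ for an upper bound on the state, box constraints satisfying a sign condition, and suitably integrable derivatives of the cost. If in addition the problem is convex and the sign condition is strict, then $\sum_q(r/m)^qE_q<\infty$, and Cantor-type examples show that the terms of this series can eventually exceed any given summable sequence. For Poisson tracking problems with inactive control bounds and a regular active set we compute $\lim E_q^{1/q}$.

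## 1 Introduction

This paper deals with the penalization of a pointwise constraint $g(y)\le\delta$ in the optimal control of a semilinear elliptic equation. If relaxing $\delta$ to $\delta+t$ lowers the optimal cost by at most $mt$ for small $t$, the problem is called strongly stable on the right, or calm. The penalty $r\|(g(y)-\delta)^+\|_{L^\infty}$ is then locally exact for $r\ge m$; see Burke [4]. To obtain qualified optimality conditions, Bonnans and Casas [2] (see also [3]) replaced it by
$$r\Big(\eta^q+\int_\Omega[(g(y)-\delta)^+]^q\,dx\Big)^{1/q},\qquad \eta=1/q,$$
and proved that the optimal values converge as $q\to\infty$ [2, Proposition 8]. We ask how far that statement can be improved.

To our knowledge no rate is available for this approximation. Dolgopolik [9] proves that a fixed $L^q$ penalty is exact for convex problems with a multiplier in $L^{q'}$, but in elliptic problems the multiplier usually has a singular part [1]. A related smoothing of the supremum is studied in [10]. For quadratic penalties the constraint violation is estimated by interpolating between an integral norm and a Hölder norm; see Hintermüller, Schiela and Wollner [13], and also [14]. The resulting exponents deteriorate with the dimension. Casas, Mateos and Vexler [7] discovered that a sign condition on the control bounds forces the multiplier of the constrained problem into $H^{-1}(\Omega)$.

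We assume $r>m$ and put $\theta=m/r$. The choice $\eta=1/q$ turns out to give an error of exact order $1/q$, however regular the problem is. The error $E_q$ for $\eta=0$ is much smaller, and it bounds from below the infeasibility of the penalized solutions for every $\eta$. In dimension three its worst-case behaviour is as follows.

| Class of problems | Estimate | Optimality |
|---|---|---|
| Bounded convex set of controls (H1–H3) | $E_q=O(\theta^{2q/3})$ | attained with constant data |
| Upper state bound, box constraints, sign condition (H1–H4) | $E_q=O(\theta^q)$ | no fixed sequence $o(\theta^q)$ can replace $\theta^q$ |
| The same, convex, with strict sign condition | $\sum\theta^{-q}E_q<\infty$ | any summable sequence can be eventually exceeded |

The first two estimates require neither convexity of the problem nor second order conditions. The second comes from a fact that may be useful elsewhere: at a stationary point, the integrand of any convex integral penalty is bounded pointwise by a constant that does not depend on the penalty (Proposition 5).

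Section 2 introduces the problem and its penalizations. Section 3 contains the general estimates, and Section 4 their improvement under box constraints. The examples proving optimality are built in Section 5. Section 6 gives the exact geometric rate when the active set is regular.

## 2 Setting of the problem and of its penalizations

Throughout, $\Omega\subset\mathbb R^n$, $n\le3$, is bounded, open and convex, with boundary $\Gamma$, and $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. We put
$$A_0y=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y),$$
where the matrix $(a_{ij})$ is Lipschitz, symmetric and uniformly positive definite. Let $0\le a_0\in L^\infty(\Omega)$, and let $\phi\in C^1(\mathbb R)$ be nondecreasing with $\phi(0)=0$. The state $y_u$ solves
$$A_0y+a_0y+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.\tag{1}$$
Given a nonempty, bounded, convex, weakly-$\star$ closed set $K\subset L^\infty(\Omega)$, we consider
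$$(P_\delta)\quad\begin{cases}\text{minimize }J(u)=\displaystyle\int_\Omega L(x,y_u(x),u(x))\,dx\\[1mm] u\in K,\quad g(y_u(x))\le\delta\quad\forall x\in\overline\Omega,\end{cases}$$
under three standing hypotheses.

**H1)** $L$ is a Carathéodory function, of class $C^1$ in $(y,u)$ and convex in $u$. For bounded $(y,u)$, the functions $L$, $\partial_yL$ and $\partial_uL$ are dominated by an element of $L^1(\Omega)$.

**H2)** $g:\mathbb R\to\mathbb R$ is convex and $g(0)<\delta$.

**H3)** $(P_\delta)$ is feasible and strongly stable on the right: for some $m>0$ and $\epsilon>0$,
$$\inf(P_\delta)-\inf(P_{\delta+t})\le mt\qquad\forall t\in[0,\epsilon].$$

We recall from [2, Section 2] that the states $y_u$, $u\in K$, are bounded in $H^2(\Omega)\cap H^1_0(\Omega)$, hence uniformly bounded and equicontinuous. Along weakly-$\star$ convergent sequences in $K$, the states converge uniformly and $J$ is lower semicontinuous. In particular, all the minimization problems below have solutions. By (1),
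$$\|A_0y_u\|_\infty\le C_1\qquad\forall u\in K.\tag{2}$$

Let
$$w_u=(g(y_u)-\delta)^+,\qquad t_u=\|w_u\|_\infty,\qquad K_\epsilon=\{u\in K:t_u\le\epsilon\}.$$
Since $u$ is feasible for $(P_{\delta+t_u})$, H3) gives
$$J(u)\ge\inf(P_\delta)-mt_u\qquad\forall u\in K_\epsilon.\tag{3}$$
We fix $r>m$ and write $\theta=m/r$. For an integer $q\ge2$ and $\eta\ge0$ we define
$$(Q_{q,\eta})\quad\min_{u\in K_\epsilon}\ J(u)+r\big(\eta^q+\|w_u\|_q^q\big)^{1/q},\qquad\quad E_q=\inf(P_\delta)-\inf(Q_{q,0})\ge0.$$
The conjugate exponent of $q$ is $q'$. Constants may depend on the problem and on $r$, but never on $q$.

**Proposition 1** *For every $\eta\ge0$,*
$$-E_q\le\inf(Q_{q,\eta})-\inf(P_\delta)\le r\eta,\tag{4}$$
*and every solution $u$ of $(Q_{q,\eta})$ satisfies*
$$E_q\le\inf(P_\delta)-J(u)\le mt_u.\tag{5}$$

*Proof.* The first inequality of (4) follows from monotonicity in $\eta$, and the second from testing with a solution of $(P_\delta)$. The second inequality of (5) is (3), and the first is clear if $\eta=0$.

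Let $\eta>0$ and let $u_0$ solve $(Q_{q,0})$. Put $N=\|w_u\|_q$, $N_0=\|w_{u_0}\|_q$ and $f(s)=(\eta^q+s^q)^{1/q}$. Then
$$J(u)+rf(N)\le J(u_0)+rf(N_0),\qquad J(u_0)+rN_0\le J(u)+rN.$$
Adding gives $f(N)-N\le f(N_0)-N_0$. As $f(s)-s$ is strictly decreasing, $N\ge N_0$. Hence $J(u)\le J(u_0)\le\inf(P_\delta)-E_q$. ∎

Thus a sufficiently small $\eta>0$ retains the accuracy $E_q$, while no choice of $\eta$ brings the constraint violation below $E_q/m$.

**Remark 1** In [2] the minimization takes place on a small $L^\infty$ ball of $K$, contained in $K_\epsilon$ and centered at a solution $\bar u$ of $(P_\delta)$. All our bounds on $E_q$, as well as the inequalities (8), hold in that setting too. Indeed, restricting to the ball cannot decrease the infimum, and the controls used to bound the infimum from above tend to $\bar u$ in $L^\infty(\Omega)$.

**Definition 1** *Let $g(y)=y$. A measure $\mu\ge0$ on $\overline\Omega$ of mass at most $m$ is called a global multiplier if*
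$$J(u)+\int(y_u-\delta)\,d\mu\ge\inf(P_\delta)\qquad\forall u\in K.\tag{6}$$

Inserting a solution $\bar u$, with state $\bar y$, shows that $\mu$ is supported in $\{\bar y=\delta\}$ and that $\bar u$ minimizes the left side of (6). Conversely, if a feasible $\bar u$ has these two properties, then it is optimal and (6) holds.

Clearly (6) implies H3). The converse holds if the problem is *convex*, by which we mean that $\phi$ is linear and $L$ is convex in $(y,u)$. In that case $t\mapsto\inf(P_{\delta+t})$ is convex, so (3) extends to all of $K$. The minimax theorem, applied on the weakly-$\star$ compact set of nonnegative measures of mass at most $m$, then gives (6).

## 3 Convergence rates for a general set of controls

The main result of this section is the following.

**Theorem 1** *Under H1)–H3) we have $E_q\le C\theta^{2q/n}$, and every solution $u$ of $(Q_{q,0})$ satisfies $t_u\le Cq\,\theta^{2q/n}$.*

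We need two auxiliary results. The first uses the Harnack inequality in the way familiar from the obstacle problem [5].

**Proposition 2** *There are $d>0$ and $C_0>0$ with the following properties for all $u\in K$. The set $\{g(y_u)\ge\delta\}$ lies at distance greater than $4d$ from $\Gamma$, and $t_u\le C_0d^2$. If $t_u>0$, then $w_u(x_0)=t_u$ at some global maximum or minimum point $x_0$ of $y_u$, and for every such point*
$$w_u(x)\ge\big(t_u-C_0|x-x_0|^2\big)^+\qquad\forall x\in\Omega.\tag{7}$$

*Proof.* The number $d$ exists by equicontinuity and $g(0)<\delta$. The point $x_0$ exists because the convex function $g$ attains its maximum over the interval $y_u(\overline\Omega)$ at an endpoint.

With the proper sign, $v=\pm(y_u-y_u(x_0))$ is nonnegative and vanishes at $x_0$. The Harnack inequality [11, Theorems 8.17 and 8.18], with a dummy variable added if $n=1$, gives for $\rho\le d$
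$$\sup_{B_\rho(x_0)}v\le C\Big(\inf_{B_\rho(x_0)}v+\rho^2\|A_0v\|_\infty\Big)\le CC_1\rho^2.$$
Since $g$ is locally Lipschitz, (7) follows for $|x-x_0|\le d$. Enlarging $C_0$ so that $C_0d^2\ge\sup_Kt_u$ makes it trivial elsewhere. ∎

**Proposition 3** *Let $u$ solve $(Q_{q,0})$, with $t=t_u>0$. If $\|w_u\|_q\ge t\,(t/B)^{1/k}$ for some $B,k>0$, then*
$$t\le B\theta^k\qquad\text{and}\qquad E_q\le mB\theta^k/k.$$

*Proof.* Put $T=B\theta^k$. By (3),
$$0\le E_q\le mt-r\|w_u\|_q\le mt\big(1-(t/T)^{1/k}\big)\le\frac{mt}k\log\frac Tt.$$
Hence $t\le T$. It remains to note that $t\log(T/t)\le T$. ∎

*Proof of Theorem 1.* Let $u$ be a solution and $t=t_u$. If $t=0$, then $E_q=0$ by (5). Otherwise, on the ball $C_0|x-x_0|^2\le t/q$, which lies in $\Omega$, (7) gives $w_u^q\ge t^q(1-1/q)^q\ge t^q/4$. Therefore
$$\|w_u\|_q^q\ge t^q\Big(\frac t{Cq}\Big)^{n/2}.$$
Apply Proposition 3 with $B=Cq$ and $k=2q/n$. ∎

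The smoothing of [2] never achieves such a rate.

**Theorem 2** *Under H1)–H3), the numbers $e_q=\inf(Q_{q,1/q})-\inf(P_\delta)$ satisfy*
$$0<r-m\le\liminf_{q\to\infty}q\,e_q\le\limsup_{q\to\infty}q\,e_q\le r.\tag{8}$$
*If $t\mapsto\inf(P_{\delta+t})$ has right derivative $-m$ at $0$, then $q\,e_q\to r-m$.*

*Proof.* The last inequality of (8) follows from (4). For $m<r'<r$ and $N\ge0$,
$$r(q^{-q}+N^q)^{1/q}\ge r\max\{1/q,N\}\ge(r-r')/q+r'N.$$
Theorem 1, applied with $r'$, gives $e_q\ge(r-r')/q-C(r')(m/r')^{2q/n}$. We multiply by $q$, let $q\to\infty$, and then let $r'\searrow m$.

Finally, for large $q$ we may test with a solution of $(P_{\delta+1/q})$. This gives
$$e_q\le\inf(P_{\delta+1/q})-\inf(P_\delta)+r(1+|\Omega|)^{1/q}/q,$$
which proves the last assertion. ∎

## 4 Box constraints in dimension three

In this section we add the following hypothesis.

**H4)** $n=3$, $g(y)=y$, and $K=\{u:\alpha\le u\le\beta\text{ a.e.}\}$ with $\alpha,\beta\in L^\infty(\Omega)$ and
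$$\alpha\le a_0\delta+\phi(\delta)\quad\text{a.e. in }\Omega.\tag{9}$$
For bounded $(y,u)$, $\partial_uL$ is bounded and $\partial_yL$ is dominated by an element of $L^2(\Omega)$.

Here $\delta>0$ by H2), so the sign condition (9) holds whenever $\alpha\le0$. We call it *strict* if it remains true with $\alpha+\tau$ in place of $\alpha$ for some constant $\tau>0$. We shall prove two theorems.

**Theorem 3** *Under H1)–H4) we have $E_q\le C\theta^q$, and every solution $u$ of $(Q_{q,0})$ satisfies $t_u\le Cq\,\theta^q$.*

**Theorem 4** *Assume H1)–H4), with (9) strict. If there is a global multiplier, in particular if the problem is convex, then*
$$\sum_{q=2}^\infty\theta^{-q}E_q<\infty.$$

Let $G_u$ be the Dirichlet Green function of $A_0+a_0+\phi'(y_u)$. Uniformly in $u\in K$,
$$0\le G_u(x,\xi)\le\frac C{|x-\xi|},\qquad G_u(x,\xi)\ge\frac{c_1}{|x-\xi|}\ \ \text{ if }|x-\xi|\le\tfrac12\operatorname{dist}(x,\Gamma).\tag{10}$$
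For operators with bounded measurable coefficients and no lower order term, these bounds are in [12, Theorem 1.1]. The upper bound for $G_u$ follows by comparison.

For the lower bound, take a constant $\bar c\ge a_0+\phi'(y_u)$ valid for all $u\in K$. Let $h$ solve $A_0h+\bar ch=0$ with $h=1$ on $\Gamma$; it is continuous and positive on $\overline\Omega$. Then $G_u$ dominates the Green function of $A_0+\bar c$. The latter equals $h(x)h(\xi)$ times the Green function for the coefficients $h^2a_{ij}$, to which [12] applies.

**Proposition 4** *There is $M>0$ with the following property. Let $\mu\ge0$ be a finite measure with compact support in $\Omega$. Let $u\in K$ be stationary on $K$ for $v\mapsto J(v)+\int y_v\,d\mu$, and set $P(x)=\int G_u(x,\xi)\,d\mu(\xi)$. Then $u=\alpha$ a.e. on $\{P>M\}$.*

*Proof.* Stationarity means that
$$\int_\Omega\big(\partial_uL(\cdot,y_u,u)+p_0+P\big)(v-u)\,dx\ge0\qquad\forall v\in K,$$
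where $p_0$ is the $G_u$-potential of $\partial_yL(\cdot,y_u,u)$. By H4) and (10), $|\partial_uL|+|p_0|\le M$ with $M$ independent of $u$. Take $v=\alpha$ on $\{P>M\}$ and $v=u$ elsewhere. ∎

The next proposition is the key to Theorem 3.

**Proposition 5** *There is a constant $C$ with the following property. Let $\Psi\in C^1(\mathbb R)$ be any convex function vanishing on $(-\infty,0]$. If $u$ is stationary on $K$ for $v\mapsto J(v)+\int_\Omega\Psi(y_v-\delta)\,dx$, then*
$$\Psi(y_u(x)-\delta)\le C\qquad\forall x\in\overline\Omega.$$

*Proof.* We may suppose $t=t_u>0$. Proposition 4 applies with $d\mu=\Psi'(y_u-\delta)\,dx$. The potential $P$ is continuous, so $U=\{P>M\}$ is open.

We claim that $y_u$ attains its maximum at some point $x_0\notin U$. Otherwise there is $k\in(\delta,\max y_u)$ with $\{y_u>k\}\subset U$. On that set, (9) gives
$$A_0y_u=\alpha-a_0y_u-\phi(y_u)\le0.$$
Testing with $(y_u-k)^+\in H_0^1(\Omega)$ yields $y_u\le k$, a contradiction.

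Now (7), (10) and the monotonicity of $\Psi'$ give
$$M\ge P(x_0)\ge4\pi c_1\int_0^{\sqrt{t/C_0}}\Psi'(t-C_0\rho^2)\,\rho\,d\rho=\frac{2\pi c_1}{C_0}\,\Psi(t).$$
Since $\Psi$ is nondecreasing, this proves the assertion. ∎

*Proof of Theorem 3.* It suffices to consider large $q$ and a solution $u$ with $t=t_u>0$. By Theorem 1, $t<\epsilon$, so $u$ is a local minimizer on $K$ in the $L^\infty$ norm. Since $N=\|w_u\|_q>0$, the penalty is differentiable at $u$. Hence $u$ is stationary in the sense of Proposition 5 for
$$\Psi(s)=\frac{r\,(s^+)^q}{qN^{q-1}}.$$
It follows that $rt^q\le CqN^{q-1}$, that is, $N\ge t\,(t/B)^{1/(q-1)}$ with $B=Cq/r$. Apply Proposition 3 with $k=q-1$. ∎

*Proof of Theorem 4: First Part.* Let $\mu$ be a global multiplier and $\bar u$ a solution of $(P_\delta)$. We show that $\mu\in H^{-1}(\Omega)$, following the idea of [7].

Proposition 4 applies to $\bar u$ and $\mu$. The potential $P$ is lower semicontinuous by Fatou's lemma, so $\{P>M\}$ is open. Suppose that this set contains a point $x_0\in\operatorname{supp}\mu$. Then $\bar y$ attains its maximum $\delta$ at $x_0$, and in a small ball around $x_0$
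$$A_0\bar y=\alpha-a_0\bar y-\phi(\bar y)\le-\tau/2.$$
By the strong maximum principle [11, Theorem 8.19], $\bar y$ is constant in that ball, which contradicts this inequality.

Thus $P\le M$ on $\operatorname{supp}\mu$, and (10) gives $\iint|x-\xi|^{-1}d\mu\,d\mu<\infty$. A nonnegative measure with compact support in $\Omega$ and finite Newtonian energy belongs to $H^{-1}(\Omega)$; see [15, Chapter I].

*Second Part.* Let $S(s)=e^{-sA_0}$ be the Dirichlet heat semigroup, which preserves positivity and contracts $L^\infty(\Omega)$ [8, Chapter 1]. Let $(\lambda_k,\varphi_k)$ be the eigenpairs of $A_0$, orthonormal in $L^2(\Omega)$, and put
$$\mu_k=\int\varphi_k\,d\mu,\qquad\nu_s=\sum_ke^{-\lambda_ks}\mu_k\varphi_k,\qquad H(s)=\|\nu_s\|_2^2.$$
We have $\int_\Omega\nu_sf\,dx=\int S(s)f\,d\mu$ for $f\in L^2(\Omega)$. Consequently $\nu_s\ge0$ and $\|\nu_s\|_1\le\mu(\Omega)\le m$. The function $H$ is nonincreasing, and by the first part
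$$\int_0^\infty H(s)\,ds=\sum_k\frac{\mu_k^2}{2\lambda_k}<\infty.\tag{11}$$

By (2), $\|y_u-S(s)y_u\|_\infty\le C_1s$ for all $u\in K$. Since $\delta>0$, this gives
$$\int(y_u-\delta)\,d\mu\le\int_\Omega(y_u-\delta)\nu_s\,dx+mC_1s\le\|\nu_s\|_{q'}\|w_u\|_q+mC_1s.$$
In view of (6), $E_q\le mC_1s$ whenever $\|\nu_s\|_{q'}\le r$. Hölder's inequality gives $\|\nu_s\|_{q'}^q\le m^{q-2}H(s)$, so it is enough that $H(s)\le m^2\theta^{-q}$. Therefore
$$E_q\le mC_1\,\big|\{s>0:H(s)>m^2\theta^{-q}\}\big|.$$
Multiplying by $\theta^{-q}$ and summing a geometric series, we get
$$\sum_q\theta^{-q}E_q\le mC_1\int_0^\infty\sum_{q:\ \theta^{-q}<H(s)/m^2}\theta^{-q}\,ds\le\frac{C_1}{m(1-\theta)}\int_0^\infty H(s)\,ds,$$
which is finite by (11). ∎

## 5 Optimality of the estimates

All the examples of this section are convex problems of the form
$$\min_{u\in K}\ \tfrac12\|u-u_d\|_2^2,\qquad-\Delta y_u=u\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\Gamma,\qquad y_u\le\delta.\tag{12}$$
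The numbers $0<m<r$ can be prescribed arbitrarily.

**Theorem 5** *Let $\Omega$ be the unit ball of $\mathbb R^n$, let $\alpha>0$ be constant, and take $K=\{\alpha\le u\le\alpha+2\}$ and $u_d=\alpha+1$. For a suitable $\delta>0$, problem (12) satisfies H1)–H3), and $E_q\ge c\,\theta^{2q/n}$ for some $c>0$ and all large $q$.*

Thus Theorem 1 is sharp. For the Laplacian, (9) reads $\alpha\le0$, so the sign condition cannot be relaxed by any positive constant either.

**Theorem 6** *Let $\Omega\subset\mathbb R^3$ be as in Section 2, let $K=\{|u|\le1\}$, and let $\{b_q\}$ be any summable sequence of positive numbers. There are $\delta>0$ and $u_d\in L^\infty(\Omega)$ such that (12) satisfies the hypotheses of Theorem 4 and*
$$E_q\ge b_q\theta^q\qquad\text{for all large }q.$$

Both results rest on a lower bound in terms of the size of the active set. For a nonempty compact set $F$ we write $d_F=\operatorname{dist}(\cdot,F)$ and $F_\rho=\{x\in\mathbb R^n:d_F(x)<\rho\}$.

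**Proposition 6** *Let (12) satisfy H1)–H3), with solution $\bar u$. Suppose that $\bar y\le\delta-\kappa d_F^2$ in $\Omega$ for some $\kappa>0$, and that some $\zeta\in L^\infty(\Omega)$ satisfies*
$$\bar u+t\zeta\in K\ \text{ for small }t\ge0,\qquad y_\zeta\le1,\qquad\int_\Omega(\bar u-u_d)\zeta\,dx=-m.$$
*There is $c_2=c_2(n)>0$ such that, if $\rho_q>0$ and $|F_{\rho_q}|\le c_2\theta^q$ for all large $q$, then $E_q\ge m\kappa\rho_q^2/4$ for all large $q$.*

*Proof.* Write $\rho=\rho_q$. A maximal $\rho$-separated subset of $F$ has at most $C\rho^{-n}|F_\rho|$ points, and the balls of radius $(j+2)\rho$ around them cover $F_{(j+1)\rho}$. Hence
$$\int_{\mathbb R^n}e^{-d_F^2/\rho^2}dx\le C|F_\rho|\sum_{j\ge0}(j+2)^ne^{-j^2}=C_2|F_\rho|.$$
We take $c_2=1/(eC_2)$, $t=\kappa q\rho^2$ and $u=\bar u+t\zeta$. Since $F_\rho$ contains a ball of radius $\rho$, we have $\rho\le C\theta^{q/n}$. Thus $qt\to0$, and $u\in K_\epsilon$ for large $q$. Moreover,
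$$w_u\le(t-\kappa d_F^2)^+\le t\,e^{-\kappa d_F^2/t},$$
so that
$$r\|w_u\|_q\le rt\,(C_2|F_\rho|)^{1/q}\le mt\,e^{-1/q}.$$
As $J(u)=J(\bar u)-mt+\frac12t^2\|\zeta\|_2^2$, we conclude that for large $q$
$$E_q\ge mt(1-e^{-1/q})-\tfrac12t^2\|\zeta\|_2^2\ge\frac{mt}{4q}=\frac{m\kappa\rho^2}4.\qquad∎$$

*Proof of Theorem 5.* Let $G$ be the Green function of the ball with pole at $0$. Put
$$\bar u=\max\{\alpha,\ u_d-mG\},\qquad\bar y=y_{\bar u},\qquad\delta=\bar y(0).$$
Since $\bar u\ge\alpha$ is radial, $\bar y(x)\le\delta-\alpha|x|^2/(2n)$. Pointwise minimization shows that $\bar u$ minimizes
$$J(u)+m\,y_u(0)=\int_\Omega\big[\tfrac12(u-u_d)^2+mGu\big]dx$$
on $K$. So $\bar u$ is optimal, $m$ times the Dirac measure at $0$ is a global multiplier, and H3) holds.

Let $\zeta\ge0$ be bounded, radial and supported in $\{mG<1\}$, with $\int_\Omega G\zeta\,dx=1$. Then $y_\zeta\le y_\zeta(0)=1$, and $\bar u-u_d=-mG$ on the support of $\zeta$. Proposition 6 applies with $F=\{0\}$ and $\rho_q$ a small multiple of $\theta^{q/n}$. ∎

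For Theorem 6 we need active sets that are as thin as possible while carrying a measure with bounded potential. The construction is a version of the classical capacity criterion for Cantor sets; see Carleson [6, Section IV].

**Proposition 7** *Let $\rho_q,v_q>0$ satisfy $\rho_q\to0$ and $\sum_q\rho_q^2/v_q<\infty$. Every closed cube of $\mathbb R^3$ contains a compact set $F$, carrying a probability measure $\sigma$, such that*
$$|F_{\rho_q}|\le Cv_q\ \text{ for all large }q,\qquad\sup_{x\in\mathbb R^3}\int\frac{d\sigma(\xi)}{|x-\xi|}<\infty.$$

*Proof.* Let $\ell$ be the side of the cube. After discarding finitely many $q$, define integers $k_q\ge0$ by $\ell2^{-k_q-1}<\rho_q\le\ell2^{-k_q}$. For $k\ge0$ set
$$D_k=\max\Big\{1,\ \sup_qv_q^{-1}8^{-(k_q-k)^+}\Big\}.$$
Since $\sum_{k\ge0}4^{-k}8^{-(k_q-k)^+}\le3\cdot4^{-k_q}$, the hypothesis gives
$$\sum_k4^{-k}D_k\le\frac43+3\sum_q\frac{4^{-k_q}}{v_q}<\infty.\tag{13}$$
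Moreover $D_k\le D_{k+1}\le8D_k$. Hence the integers $i_k=\lfloor\log_8(D_k/D_0)\rfloor$ satisfy $i_0=0$ and $i_{k+1}-i_k\in\{0,1\}$.

Generation $0$ consists of the given cube. To pass from generation $k$ to generation $k+1$, split each cube into eight equal closed cubes. Keep all eight if $i_{k+1}=i_k$, and only one otherwise. Generation $k$ then consists of $N_k=8^{k-i_k}$ cubes of side $\ell2^{-k}$. Let $F^k$ be their union and $F=\bigcap_kF^k$. For $k=k_q$,
$$|F_{\rho_q}|\le27\ell^3\,8^{-i_k}\le216\,\ell^3D_0/D_k\le216\,\ell^3D_0\,v_q.$$

Let $\sigma$ be a weak-$\star$ limit point of the normalized Lebesgue measures on the sets $F^j$. For $j\ge k$ these give mass $1/N_k$ to each cube of generation $k$. An open ball of radius $\ell2^{-k}$ meets at most 27 such cubes, so its $\sigma$-measure is at most $27/N_k$. Therefore
$$\int\frac{d\sigma(\xi)}{|x-\xi|}=\int_0^\infty\frac{\sigma(B_\rho(x))}{\rho^2}\,d\rho\le\frac1\ell\Big(1+27\sum_k\frac{2^k}{N_k}\Big).$$
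The series converges by (13), because $2^k/N_k=4^{-k}8^{i_k}\le4^{-k}D_k$. ∎

*Proof of Theorem 6.* Choose positive numbers $\omega_q\to\infty$ with $\sum\omega_q^2b_q<\infty$. Apply Proposition 7, in a cube contained in $\Omega$, with
$$\rho_q^2=\omega_qb_q\theta^q,\qquad v_q=\theta^q/\omega_q.$$
Put $\mu=m\sigma$ and let $p$ be its Green potential for $-\Delta$ in $\Omega$. Then $p$ is bounded and $\int y_u\,d\mu=\int_\Omega pu\,dx$.

Let $\tilde d$ be a regularized distance to $F$ [16, Chapter VI, Theorem 2]. It is smooth outside $F$, comparable to $d_F$, and satisfies $|D^j\tilde d|\le C_jd_F^{1-j}$. Thus $\psi=\tilde d^{\,2}$, extended by zero on $F$, is of class $C^1$, with $|\nabla\psi|\le Cd_F$ and with $D^2\psi$ bounded outside $F$. It follows that $\psi\in C^{1,1}$.

Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $F$, and define
$$\bar y=\delta\chi e^{-\psi},\qquad\bar u=-\Delta\bar y,\qquad u_d=\bar u+p,$$
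where $\delta>0$ is so small that $|\bar u|\le1/2$. Then $\bar y=\delta$ on $F$, and $\bar y\le\delta-\kappa d_F^2$ in $\Omega$ for some $\kappa>0$. The control $\bar u=u_d-p$ minimizes $J(u)+\int_\Omega pu\,dx$. So $\bar u$ is optimal and $\mu$ is a global multiplier. As $\alpha=-1$ and $u_d$ is bounded, the hypotheses of Theorem 4 hold.

The function $\zeta=-\Delta\chi$ satisfies $y_\zeta=\chi\le1$ and
$$\int_\Omega(\bar u-u_d)\zeta\,dx=-\int\chi\,d\mu=-m.$$
For large $q$ we have $|F_{\rho_q}|\le C\theta^q/\omega_q\le c_2\theta^q$. Proposition 6 then gives
$$E_q\ge\tfrac14m\kappa\,\omega_qb_q\theta^q\ge b_q\theta^q$$
for all large $q$. ∎

**Corollary 1** *Let $\{b_q\}$ be a positive sequence. Some problem satisfying the hypotheses of Theorem 4 has $E_q\ge b_q\theta^q$ for all large $q$ if and only if $\sum b_q<\infty$. If merely $b_q\to0$, some such problem has $\limsup E_q/(b_q\theta^q)=\infty$.*

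*Proof.* The first assertion combines Theorems 4 and 6. For the second, choose an infinite set of indices on which $\sqrt{b_q}$ is summable. Apply Theorem 6 to the sequence equal to $\sqrt{b_q}$ on this set and to $2^{-q}$ elsewhere. ∎

**Remark 2** The same tools apply to the other penalty of [2], namely $\frac1{2\gamma}\|w_u\|_2^2$. Under H1)–H4), Proposition 5 gives $t_u\le C\gamma^{1/2}$ for its minimizers, and by (3) the error in the optimal value is $O(\gamma^{1/2})$. For $n=3$, the general estimate of [13] has an exponent of at most $2/5$.

The exponent $1/2$ is optimal. Repeat the last construction with $\rho_q=2^{-q}$ and $v_q=q^24^{-q}$, so that $|F_\rho|\le C\rho^2\log^2\rho$ for small $\rho$. The control $\bar u+t\zeta$ shows that the error is at least $mt-Ct^2-C\gamma^{-1}t^3\log^2t$. For $t$ a small multiple of $\gamma^{1/2}/|\log\gamma|$ and $\gamma$ small, this exceeds $mt/2$.

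## 6 Problems with a regular active set

We finally compute the geometric rate for the usual tracking problem. Let $n\in\{2,3\}$ and $\lambda>0$, and consider
$$\min_{u\in K}\ \tfrac12\|y_u-y_d\|_2^2+\tfrac\lambda2\|u\|_2^2,\qquad-\Delta y_u=u\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\Gamma,\qquad y_u\le\delta,\tag{14}$$
with $y_d\in L^2(\Omega)$ and $\delta>0$. When the active set is a smooth region, the multiplier is the sum of a function and a measure on the boundary of that region; see Bergounioux and Kunisch [1]. We assume this structure in the following form.

**H5)** The solution $\bar u$ is interior to $K$ in $L^\infty(\Omega)$. There is a global multiplier $\mu=f\,dx+\mu_\Sigma$ of mass $m$, where $f\ge0$ is bounded and $\mu_\Sigma\ge0$ has mass $m_\Sigma>0$ and a bounded density on a compact smooth hypersurface $\Sigma\subset\Omega$. Moreover, $\delta-\bar y\le Cd_\Sigma^3$ near $\Sigma$.

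For an example, let $B\subset\Omega$ be a closed ball and $\Sigma=\partial B$. Take a compactly supported $\bar y\le\delta$, smooth outside $\Sigma$ and equal to $\delta-d_B^3$ near $B$. Let $\mu_\Sigma$ be $6\lambda$ times the surface measure, and let $f\ge0$ be bounded and supported in $B$. Then $y_d=\bar y+\lambda\Delta^2\bar y+\mu$ is a bounded function, and H5) holds if $K$ is a large box.

**Theorem 7** *Under H5), put $\vartheta=m_\Sigma/(r-m+m_\Sigma)$. There are $c,C>0$ such that $c\,q^{-2}\vartheta^{3q}\le E_q\le C\vartheta^{3q}$ for all large $q$. In particular,*
$$\lim_{q\to\infty}E_q^{1/q}=\Big(\frac{m_\Sigma}{r-m+m_\Sigma}\Big)^3.$$

*Proof.* Write $m_0=m-m_\Sigma=\|f\|_1$, so that $m_\Sigma/\vartheta=r-m_0$. We use the bounds $|\Sigma_\rho|\le C\rho$ and $\mu_\Sigma(B_\rho(x))\le C\rho^{n-1}$ for small $\rho$.

*Upper bound.* Let $f_\rho(x)=\mu_\Sigma(B_\rho(x))/|B_\rho|$. This function has integral $m_\Sigma$, vanishes outside $\Sigma_\rho$, and is at most $C/\rho$.

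Let $\Phi(|x|)$ be the fundamental solution of $-\Delta$, and let $\Phi_\rho$ be its difference with its mean over balls of radius $\rho$. By the mean value property, $0\le\Phi_\rho(x)\le(\Phi(|x|)-\Phi(\rho))^+$. Hence $p_\rho=\Phi_\rho*\mu_\Sigma$ vanishes outside $\Sigma_\rho$, solves $-\Delta p_\rho=\mu_\Sigma-f_\rho$, and satisfies
$$0\le p_\rho(x)\le\int_0^\rho|\Phi'(s)|\,\mu_\Sigma(B_s(x))\,ds\le C\rho.$$
Thus $\|p_\rho\|_2^2\le C\rho^3$.

By strong convexity, the left side of (6) exceeds $\inf(P_\delta)$ by at least $\frac\lambda2\|u-\bar u\|_2^2$. With $\nu=f+f_\rho$ we obtain, for all $u\in K$,
$$\begin{aligned}J(u)+\int_\Omega(y_u-\delta)\nu\,dx-\inf(P_\delta)&\ge\frac\lambda2\|u-\bar u\|_2^2-\int_\Omega p_\rho(u-\bar u)\,dx-\int_\Omega(\delta-\bar y)f_\rho\,dx\\&\ge-C\rho^3.\end{aligned}$$
So $E_q\le C\rho^3$ provided that $\|\nu\|_{q'}\le r$.

Take $\rho=b\,\vartheta^q$ with $b>1$. Applying $\|v\|_{q'}\le\|v\|_1^{1-1/q}\|v\|_\infty^{1/q}$ to $f$ and to $f_\rho$ gives, with $C_3$ independent of $b$,
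$$\|\nu\|_{q'}\le C_3^{1/q}\big[m_0+(r-m_0)b^{-1/q}\big]=r+\frac{r\log C_3-(r-m_0)\log b}q+O(q^{-2}).$$
If $b$ is fixed large enough, this is less than $r$ for all large $q$.

*Lower bound.* Now take $\rho=\vartheta^q/b$ with $b>1$, and put $s=\rho^{1/q}<1$. Choose $\chi,\chi_\rho\in C_c^\infty(\Omega)$ with values in $[0,1]$ as follows. The function $\chi$ is fixed and equals $1$ on $\operatorname{supp}\mu$. The function $\chi_\rho$ equals $1$ on $\Sigma$, vanishes outside $\Sigma_\rho$, and satisfies $|\Delta\chi_\rho|\le C\rho^{-2}$.

Then $z=s\chi+(1-s)\chi_\rho$ satisfies
$$\|z\|_q^q\le|\Omega|s^q+|\Sigma_\rho|\le C_4s^q,\qquad\int z\,d\mu\ge sm_0+m_\Sigma,\qquad\|\Delta z\|_2^2\le C\rho^{-3},$$
with $C_4$ independent of $b$. If $b$ is fixed large enough, then for all large $q$
$$\int z\,d\mu-r\|z\|_q\ge s\big[m_0+(r-m_0)b^{1/q}-rC_4^{1/q}\big]\ge c/q.$$

Let $u=\bar u-t\Delta z$ with $0<t\le\rho^3$. Then $\|u-\bar u\|_\infty\le C\rho$ and $w_u\le tz$, so $u\in K_\epsilon$ for large $q$. Since $\bar u$ is an interior minimizer of the left side of (6),
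$$J(u)=J(\bar u)-t\int z\,d\mu+\frac{t^2}2\big(\|z\|_2^2+\lambda\|\Delta z\|_2^2\big).$$
Therefore $E_q\ge ct/q-Ct^2\rho^{-3}$. Choosing $t$ to be a small multiple of $\rho^3/q$ gives $E_q\ge c'q^{-2}\rho^3$. ∎

**Remark 3** Theorem 7 shows that faster than geometric convergence fails even in the regular situation H5). The examples of Theorem 6 use a desired control that is only bounded, as the hypotheses of [2] allow. We have not determined the worst-case rate for (14) with smooth data under the sign condition when no structure is assumed on the active set. We also do not know whether Theorem 4 holds for nonconvex problems without a global multiplier.
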